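\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Emp}{\mathcal{E}}
\newcommand{\Pick}{\mathcal{P}}
\newcommand{\ul}{\underline{u}}

\title{\LARGE \bf Simultaneous Competition in Fares and Fleets Leaves a Non-Vanishing Share of Vehicles Empty in Dense Multi-Regional Ride-Hailing Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the economies of density of ride-hailing survive competition. We study a static game in which at least two companies simultaneously set fares and dispatch capped fleets over at least two regions, each of which settles in its steady state of shortest waiting times. Vehicles are costly or scarce, and demand belongs to a class of smooth substitutes that contains the Logit model. We prove that, once demand and caps are scaled up sufficiently, the game has no pure Nash equilibrium, even approximately, and every mixed equilibrium leaves a non-vanishing expected share of the fleet empty. Under Logit demand, the bound extends to correlated equilibria. If, in addition, no company is overwhelmingly attractive or the caps are small, every Nash equilibrium produces a wild goose chase with non-vanishing probability, and the mean waiting time stays bounded away from zero. The loss is strategic. With Logit demand, positive vehicle costs, and the square-root pickup law, the same separate fleets under a common owner have an empty share and a mean waiting time of $O(\lambda^{-1/3})$ at demand density $\lambda$.
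\end{abstract}

\section{Introduction}

Ride-hailing (RH) is expected to become more efficient as it grows, because a denser fleet places an idle vehicle closer to each passenger~\cite{arnott}. A single operator facing demand density $\lambda$ needs only about $\lambda^{2/3}$ vehicles beyond those carrying passengers~\cite{besbes}, so its empty share and its waiting time both tend to zero. The main operational danger is the wild goose chase, in which idle vehicles run out and long pickups absorb the fleet. A single operator can avoid it through pricing~\cite{castillo}. Splitting demand among operators also appears to have a limited cost: when market shares are exogenous and uniform in space, the extra rebalancing grows at most like the square root of demand~\cite{sejourne}. These results suggest that a large city can have both competition and nearly frictionless service.

Game-theoretic studies have not settled whether this is so. Duopolies in fares and fleet sizes were studied in~\cite{zha}, and equilibrium existence in a related fare--wage model was left open in~\cite{li}. In the single-region model of~\cite{zhou}, pure equilibria avoid the wild goose chase. In multi-regional simulations, operators that learn fares and rebalancing generally produce longer waits than a monopolist~\cite{toft}. Our starting point is the dispatching game of Chen and Geroliminis~\cite{chen}. They fix the fares, obtain an equilibrium on a restricted set that excludes the wild goose chase, and propose joint pricing and dispatching as a further problem.

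The closest results come from oligopoly theory. Friedman~\cite{friedman} showed that demand spillovers rule out pure equilibria when differentiated sellers choose prices and outputs simultaneously; see also~\cite{acemoglu}. Mixed equilibria with unsold inventory were characterized for all-pay oligopolies in~\cite{montez}. Positive results are available for certain congestion technologies~\cite{johari}, and for large providers that compete on prices and response times~\cite{allon}. We use the spillover idea, which goes back to Edgeworth. In our setting, however, caps may prevent any expansion of a fleet, rationing arises from pickup times, and an overloaded rival can collapse discontinuously. We also seek a bound on all equilibria that is uniform in market size.

We show that competition keeps frictions from vanishing. Consider at least two companies and two regions, simultaneous choices of fares and fleets, the steady state of shortest waiting times, and Assumptions 1--3 below. At sufficiently high density, no pure equilibrium exists and every mixed equilibrium has order $\lambda$ empty vehicles in expectation (Theorem~\ref{thm:main}). This holds for every division of the fleet caps, including equal division, and under Logit demand it covers correlated equilibria. For Logit demand satisfying an explicit bound on attractiveness, every Nash equilibrium also enters the wild goose chase with non-vanishing probability (Theorem~\ref{thm:wgc}). Two Logit benchmarks locate the cause. The loss disappears under common ownership with costly vehicles, even if the fleets remain separate. It can also disappear in a single region with small caps and sufficiently long trips.

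Section~\ref{sec:model} describes the market. Section~\ref{sec:eq} analyzes its equilibria, and Section~\ref{sec:service} treats waiting times and the benchmarks. Section~\ref{sec:concl} discusses limitations and open questions.

\section{Static Pricing and Dispatching Game}
\label{sec:model}

There are $n$ companies, indexed by $i$ or $r$, and $m$ regions, indexed by $j$. We multiply potential demand and fleet caps by a density $\lambda$ while keeping the geography fixed. All fleets, flows, and profits are expressed \emph{per unit of} $\lambda$. The regional index is dropped when only one region is involved.

Company $i$ dispatches $N_i^j\ge0$ vehicles to region $j$, subject to $\sum_jN_i^j\le\bar N_i$, at a cost $\gamma_i\ge0$ per dispatched vehicle. It also posts a nonnegative fare per trip. We encode the fare by an attraction $u_i^j\in[0,A_i^j]$ through
\begin{equation}
f_i^j(u)=\frac1{b^j}\ln\frac{A_i^j}{u}.
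\end{equation}
Thus $A_i^j$ is the attraction of a free ride, and $u_i^j=0$ closes the service and earns nothing. A waiting time $w_i$ lowers the attraction to $z_i=u_ie^{-\kappa w_i}$, and the ridership is $q_i=D_i(z)$.

As in~\cite{chen}, an idle fleet $V_i$ gives the waiting time $w_i=\beta(\lambda V_i)^{-c}$, with $c=1/2$ for the square-root pickup law. With trip duration $T$, a regional steady state solves
\begin{equation}
\label{eq:cons}
V_\lambda(w_i)+(w_i+T)D_i(z)=N_i\quad\forall i,
\qquad V_\lambda(w)=\lambda^{-1}(\beta/w)^{1/c}.
\end{equation}
We allow $w_i=\infty$, in which case the left side is zero. The constants $A_i^j$, $b^j$, $\kappa^j$, $\beta^j$, $T^j$, $\bar N_i$, and $c$ are positive and otherwise arbitrary. When company $i$ is singled out, the argument $(t,\zeta)$ means $z_i=t$ and $z_{-i}=\zeta$. We make three assumptions:
\begin{enumerate}
\item \textbf{Substitutable services:} In each region, $D$ is nonnegative and continuous on $[0,\infty)^n$, and $D_i(z)>0$ exactly when $z_i>0$. Where $z_i>0$, $D_i$ is strictly increasing in $z_i$ and strictly decreasing in each other coordinate. On $(0,\infty)^n$, it is continuously differentiable with nonzero partial derivatives.
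\item \textbf{Regular behavior at high fares:} As $t\downarrow0$, $f_i(t)D_i(t,0)\to0$, and $D_i(t,\zeta)/D_i(t,A_{-i})$ stays bounded for each fixed $\zeta\ne0$.
\item \textbf{Costly or scarce vehicles:} Each company has $\gamma_i>0$ or is short of vehicles. The latter means that, whenever $\sum_jT^jD_i^j(u^j)<\bar N_i$, there are arbitrarily small increases of some $u_i^j$ that raise $f_i^j(u_i^j)D_i^j(u^j)$.
\end{enumerate}

Assumptions 1 and 2 hold for the Logit demand of~\cite{chen},
\begin{equation}
\label{eq:logit}
D_i(z)=\Lambda\frac{z_i}{1+\sum_rz_r},
\end{equation}
where $\Lambda$ is potential demand and public transport has attraction one. They also hold for the nested Logit demand $\Lambda z_iS^{\theta-1}/(1+S^\theta)$, where $S=\sum_rz_r$ and $0<\theta<1$. Assumption 3 excludes markets in which vehicles idle simply because they are free and abundant. Under Logit demand, it admits the zero costs of~\cite{chen} when the caps are small enough.

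By Assumption 2, both $w_iq_i$ and the revenue $f_i(u_i)q_i$ are bounded and continuous in $(u,w)$, including at $u_i=0$ and $w_i=\infty$. Eq.~\eqref{eq:cons} can have several solutions. Call $w$ \emph{sustainable} if it satisfies Eq.~\eqref{eq:cons} with $\le$ in place of equality. Appendix~\ref{app:least} shows that a componentwise least sustainable vector exists and is a steady state. We always select this state, which is the best one for all passengers. It need not depend continuously on the decisions.

We measure frictions by the pickup fleet and the total empty fleet,
\begin{equation}
\Pick=\sum_{i,j}w_i^jq_i^j,\qquad
\Emp=\Pick+\sum_{i,j}V_i^j=\sum_{i,j}\bigl(N_i^j-T^jq_i^j\bigr).
\end{equation}
A company is in a \emph{wild goose chase} in a region if $1+q_i\,\partial w_i/\partial V_i<0$, that is, if $V_i<c\,w_iq_i$.

\section{Nonexistence and Inefficiency of Equilibrium}
\label{sec:eq}

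The companies simultaneously choose actions $a_i=(u_i^j,N_i^j)_j$ from their compact feasible sets $\mathcal X_i$ and earn
\begin{equation}
p_i(a)=\sum_j\bigl[f_i^j(u_i^j)q_i^j-\gamma_iN_i^j\bigr].
\end{equation}
We use a permissive equilibrium notion, which strengthens the lower bounds. Let $\mathcal S_i\subseteq\mathcal X_i$ be any closed menu that comes within distance $\delta$ of every point of $\mathcal X_i$. A distribution on $\prod_i\mathcal S_i$ is a \emph{$\delta$-correlated equilibrium} if
\begin{equation}
\label{eq:ce}
\E\bigl[p_i(\phi(a_i),a_{-i})-p_i(a)\bigr]\le\delta
\end{equation}
for every $i$ and every Borel map $\phi:\mathcal S_i\to\mathcal S_i$. It is a \emph{$\delta$-Nash equilibrium} if the actions are independent, and \emph{pure} if they are deterministic. Exact equilibria of the full game are included. Since the menus can be finite, Nash's theorem provides a $\delta$-Nash equilibrium for every $\delta>0$ and every $\lambda$.

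We first describe the demand that a company faces in a dense market. Call company $i$ \emph{active} in a region if $N_i>0$. Put $\hat u_i=u_i$ if it is active and $\hat u_i=0$ otherwise. A profile is \emph{covered} if $N_i\ge TD_i(\hat u)$ for all companies and regions, and \emph{balanced} if all these inequalities are equalities.

Fix a region, a company $i$, and the actions of its rivals. For $t\ge0$, consider the system
\begin{equation}
\label{eq:res}
(w_r+T)D_r(t,z_{-i})\le N_r,\qquad z_r=u_re^{-\kappa w_r},\qquad w_r\in[0,\infty],\qquad r\ne i.
\end{equation}
It has a least solution $W(t)$ by Appendix~\ref{app:least}. Let $Z(t)$ be the corresponding attractions, and define the \emph{residual demand} $Q(t)=D_i(t,Z(t))$. This function depends on the rivals only through $(\hat u_r,N_r)_{r\neq i}$. Increasing $t$ relaxes Eq.~\eqref{eq:res}, so $Z$ is nondecreasing and the left limit $Q(t-)=D_i(t,Z(t-))$ exists. We always have $Z(t)\le\hat u_{-i}$. At a covered profile,
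\begin{equation}
\label{eq:covered}
Q(t)=D_i(t,\hat u_{-i})\qquad\forall t\ge\hat u_i.
\end{equation}

\begin{lemma}
\label{lem:limit}
Let $\lambda_k\to\infty$. Suppose that the regional actions converge to $(u,N)$ and the waiting times $w_k$ converge to $w\in[0,\infty]^n$. Let $z$, $q$, and $Q$ refer to these limits.

(i) We have $q_i\ge Q(z_i)$, and $q_i\le Q(z_i-)$ if $z_i>0$.

(ii) If $u_i>0$ and $N_i>TQ(u_i-)$, then $w_i=0$.

(iii) If $w_rq_r=0$ for every company $r$, then $z=\hat u$ and $N_r\ge TD_r(\hat u)$ for every $r$.
\end{lemma}

\begin{proof}
The limit $w_{-i}$ solves Eq.~\eqref{eq:res} at $t=z_i$. Hence $z_{-i}\le Z(z_i)$ and $q_i\ge Q(z_i)$.

For the upper bound and for (ii), we use the following construction. Given $0<t<t'$, set $\tilde w_r=W_r(t)+\eta$ for rivals with $N_r>0$, and $\tilde w_r=\infty$ for the others. At $\eta=0$, their attractions are $Z(t)$. Replacing $t$ by $t'$ makes each inequality in Eq.~\eqref{eq:res} with $N_r>0$ strict, because its left side either falls strictly or is zero. Strictness persists for small $\eta>0$, and then $V_{\lambda_k}(\tilde w_r)\to0$. Thus the rivals' sustainability inequalities hold at $\tilde w$ for large $k$, whenever the attraction of company $i$ tends to $t'$.

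Take $t'=z_i$. The componentwise minimum of $w_k$ and $(w_{i,k},\tilde w)$ is sustainable: each company inherits its inequality from a vector attaining its minimum, and company $i$ inherits it from $w_k$. Minimality gives $w_{-i,k}\le\tilde w$. Letting $k\to\infty$, $\eta\downarrow0$, and $t\uparrow z_i$ yields $z_{-i}\ge Z(z_i-)$, which completes (i).

For (ii), take $t'=u_ie^{-\kappa\epsilon}$ and $t=u_ie^{-2\kappa\epsilon}$. For all small $\epsilon>0$, we have $(\epsilon+T)D_i(t',Z(t))<N_i$. The vector $(\epsilon,\tilde w)$ is then sustainable for small $\eta$ and large $k$, so $w_i\le\epsilon$.

For (iii), Eq.~\eqref{eq:cons} gives $Tq_r\le N_r$, so $N_r=0$ implies $z_r=0$. If $N_r>0$ and $w_r>0$, both the idle and the pickup fleet of $r$ vanish in the limit. Then $Tq_r=N_r>0$, contrary to $w_rq_r=0$. Hence $z=\hat u$.
\end{proof}

Waiting times always converge along a subsequence. Therefore, if $\lambda_k\to\infty$, $a_k\to a$, and $\Pick\to0$, then $a$ is covered and
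\begin{equation}
\label{eq:p0}
p_i(a_k)\to p_i^0(a)=\sum_j\bigl[f_i^j(\hat u_i^j)D_i^j(\hat u^j)-\gamma_iN_i^j\bigr].
\end{equation}
In this case, $\Emp\to0$ exactly when $a$ is balanced. On balanced profiles, $p_i^0$ depends on $a_i$ alone.

Adapting the terminology of Reny~\cite{reny}, we say that $a_i'$ \emph{secures} a value against $a_{-i}$ if $\liminf_kp_i(a_k)$ is at least that value whenever $\lambda_k\to\infty$ and $a_k\to(a_i',a_{-i})$. We use the same term for regional revenues. Every regional action secures zero revenue. By Lemma~\ref{lem:limit}, for $0<t\le A_i$,
\begin{equation}
\label{eq:secure}
N'>TQ(t-)\quad\Longrightarrow\quad(t,N')\text{ secures the revenue }f_i(t)Q(t).
\end{equation}
A fare increase can make a rival collapse, and the displaced passengers can then overload the deviating company. The next lemma removes this difficulty.

\begin{lemma}
\label{lem:secure}
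Let $t>0$, $0<q\le Q(t)$, and $\epsilon>0$. Some regional action with fewer than $Tq$ vehicles secures the revenue $f_i(t)q-\epsilon$. This action depends on the rivals only through the function $Q$.
\end{lemma}

\begin{proof}
If $t\ge A_i$, then $f_i(t)\le0$ and it suffices to leave the region. Otherwise, choose $0<q'<q$ and let $t^*=\inf\{s:Q(s)>q'\}$. Since $Q(s)\le D_i(s,0)$, we have $0<t^*\le t$. There are points $s\ge t^*$ arbitrarily close to $t^*$ with
\[
q'<Q(s)\le D_i(s,Z(t^*-)),
\]
so $Q(t^*-)\ge q'$. For $0<s<t^*$, we have $Q(s-)\le q'$. By Eq.~\eqref{eq:secure}, the action $(s,N')$ with $Tq'<N'<Tq$ secures $f_i(s)Q(s)\ge f_i(t)Q(s)$. Take $q'$ close to $q$, and then $s$ close to $t^*$.
\end{proof}

At a balanced profile, a fare cut takes passengers from the rivals. A fare increase cannot send passengers to them, because they have no spare vehicles. A company with two regions can exploit this asymmetry without enlarging its fleet.

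\begin{lemma}
\label{lem:kink}
Let $n,m\ge2$, and let $a$ be balanced with every company active in every region. Each company $i$ has a feasible action that secures more than $p_i^0(a)$. The same action does so against all rival profiles that give $i$ the same residual demands.
\end{lemma}

\begin{proof}
Fix a region and a rival $r$, and write $q=D_i(u)$. All derivatives are evaluated at $u$. Choose $\chi>0$ with $\chi\,\partial_rD_r<-\partial_iD_r$. For small $h>0$, lowering $z_i$ by $h$ and $z_r$ by $\chi h$ raises $D_r$ above $D_r(u)=N_r/T$. Lowering other attractions raises $D_r$ further. Eq.~\eqref{eq:res} therefore forces $Z_r(u_i-h)\le u_r-\chi h$, and
\begin{align*}
Q(u_i-h)&\ge q-(\partial_iD_i+\chi\,\partial_rD_i)h+o(h),\\
Q(u_i+h)&=q+(\partial_iD_i)h+o(h).
\end{align*}
Since $\partial_rD_i<0<\partial_iD_i$, there are constants $0<\alpha_-<\alpha_+$ such that $Q(u_i\pm h)\ge q\pm\alpha_\pm h$ for small $h$. By Lemma~\ref{lem:secure}, for small $\eta>0$, fewer than $T(q\pm\eta)$ vehicles secure a revenue arbitrarily close to
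\[
R_\pm(\eta)=f_i(u_i\pm\eta/\alpha_\pm)(q\pm\eta).
\]
As $f_i'(u_i)=-1/(bu_i)$,
\begin{equation}
\label{eq:kink}
R_+(\eta)+R_-(\eta)-2f_i(u_i)q
=\frac{q}{bu_i}\Bigl(\frac1{\alpha_-}-\frac1{\alpha_+}\Bigr)\eta+O(\eta^2)>0.
\end{equation}

Choose two regions $j,j'$ and a small $\rho>0$. One deviation changes their riderships by $\rho/T^j$ and $-\rho/T^{j'}$, and a second makes the opposite changes. In all other regions, apply Lemma~\ref{lem:secure} to the current attraction and ridership. Both deviations use fewer than $\sum_jN_i^j$ vehicles, so they are feasible and cost no more. By Eq.~\eqref{eq:kink}, their secured gains have a positive sum, and one of them is positive.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $n,m\ge2$ and let Assumptions 1--3 hold. There is $\delta>0$, depending on the market data but not on $\lambda$, such that for all $\lambda\ge1/\delta$:

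(a) every $\delta$-Nash equilibrium satisfies $\E[\Emp]\ge\delta$;

(b) under Logit demand, so does every $\delta$-correlated equilibrium;

(c) no pure $\delta$-Nash equilibrium exists.
\end{theorem}

\begin{proof}
If a claim fails, there are $\delta_k$-equilibria $\sigma_k$ violating it, with $\delta_k\to0$ and $\lambda_k\to\infty$. By compactness, we may assume that $\sigma_k$ converges weakly to some $\sigma$. Skorokhod's representation theorem provides random profiles $a_k\to a$ almost surely (a.s.) with these laws.

Whenever $\E[\Pick]\to0$, we pass to a subsequence on which $\Pick\to0$ a.s., and likewise for $\Emp$. Then $a$ is a.s.\ covered and Eq.~\eqref{eq:p0} holds. If the $\sigma_k$ are also Nash equilibria, the components of $a$ are independent. Approximating any fixed action by menu actions and applying Fatou's lemma to Eq.~\eqref{eq:ce}, we obtain in that case
\begin{equation}
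\label{eq:fatou}
a_i'\text{ secures }s(a_{-i})\text{ a.s.}\quad\Longrightarrow\quad\E[s(a_{-i})]\le\E[p_i^0(a)].
\end{equation}

\emph{Step 1: proof of (a).} Suppose that $\E[\Emp]\to0$, so that $a$ is a.s.\ balanced. Consider a region in which company $i$ is active with positive probability. Conditional on almost any active action of $i$, the quantity $D_i(\hat u)=N_i/T$ is constant. Independence and strict monotonicity imply that each $\hat u_r$, $r\ne i$, is a.s.\ constant. If this constant is zero, then $N_r=0$. Otherwise, exchanging $i$ and $r$ shows that $\hat u_i$ is constant too, and hence so is $N_r=TD_r(\hat u)$. Company $i$ thus faces a deterministic residual demand in this region.

If every company is active with positive probability in every region, it follows that $a$ is deterministic. Lemma~\ref{lem:kink} then contradicts Eq.~\eqref{eq:fatou}.

Otherwise, some company $i$ is a.s.\ absent from some region $j$. There, $Q(t)=D_i(t,\hat u_{-i})$ for all $t$. Take $\zeta=0$ if $\hat u_{-i}=0$ a.s., and otherwise take $\zeta\ne0$ with $\Pr(\hat u_{-i}\ge\zeta)>0$. On the event $\hat u_{-i}\ge\zeta$, entering with attraction $t$ and $\rho=2TD_i(t,\zeta)$ vehicles secures $f_i(t)D_i(t,\hat u_{-i})$. By Assumption 2, the expected secured revenue is at least $Cf_i(t)\rho$ for some $C>0$ and all small $t$.

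To release these vehicles, choose a realization of $a_i$, outside the exceptional null sets, at which $p_i^0$ is at least its mean. In its active regions, apply Lemma~\ref{lem:secure} to the current attractions, with riderships multiplied by $1-\rho/\bar N_i$. This gives a fixed action, since those residual demands are deterministic. Together with the entry it respects the cap, and the lost revenue and added cost are $O(\rho)$. Since $f_i(t)\to\infty$ as $t\downarrow0$, Eq.~\eqref{eq:fatou} is again contradicted.

\emph{Step 2: proof of (b).} Suppose that $\E[\Emp]\to0$, and choose a balanced profile $a^\circ$ in the support of $\sigma$. Let $\mathcal B_i$ be the set of balanced profiles with $a_i=a_i^\circ$. We claim that, in each region where $a_i^\circ$ is active, all profiles in $\mathcal B_i$ give the same residual demand. Indeed, with $U=\sum_{r\ne i}\hat u_r$, balance gives
\[
y_0:=\frac{N_i}{Tu_i}=\frac{\Lambda}{1+u_i+U},
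\]
so $a_i^\circ$ determines $y_0$ and $U$. For an active rival, $N_r=Ty_0u_r$, and Eq.~\eqref{eq:res} becomes
\[
(w_r+T)e^{-\kappa w_r}\frac{\Lambda}{1+t+\sum_{r'\ne i}z_{r'}}\le Ty_0.
\]
Replacing all active rivals' waiting times by their minimum preserves these inequalities. The least solution therefore has a common waiting time, determined by $t$, $y_0$, and $U$. This proves the claim.

If all companies are active everywhere in $a^\circ$, we apply Lemma~\ref{lem:kink}. Otherwise, we use the entry deviation of Step 1 for an absent company, with $\rho=2T\Lambda t$. The entry secures $f_i(t)\Lambda t/(1+\sum_rA_r)$ against any rival actions. In either case, there are $i$, $a_i'$, and $\eta>0$ such that $a_i'$ secures $p_i^0(a^\circ)+2\eta$ against every profile in $\mathcal B_i$.

Choose menu actions $a_{i,k}'\to a_i'$. There are an open neighborhood $O$ of $a_i^\circ$ and an $\epsilon>0$ such that, for large $k$, switching to $a_{i,k}'$ gains at least $\eta$ at every profile with $a_i\in O$ and $\Emp\le\epsilon$. If not, a sequence of counterexamples with $a_i\to a_i^\circ$ and $\Emp\to0$ would have a limit point in $\mathcal B_i$, contradicting Eq.~\eqref{eq:p0} and the secured value. Switching exactly when $a_i\in O$ thus gains at least
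\[
\eta\,\sigma_k(a_i\in O)-C'\sigma_k(\Emp>\epsilon)
\]
for a constant $C'$. The first term has a positive lower limit because $a^\circ$ is in the support of $\sigma$, and the second tends to zero. This contradicts Eq.~\eqref{eq:ce}.

\emph{Step 3: if the $\sigma_k$ are Nash equilibria and $\E[\Pick]\to0$, then $\hat u$ is not a.s.\ constant.} Let $\ul_i^j$ be the essential infimum of $\hat u_i^j$. Since $a$ is covered, independence and continuity give, a.s.\ in each region,
\begin{equation}
\label{eq:peak}
N_i\ge TD_i(\hat u_i,\ul_{-i}),\qquad
N_r\ge TD_r(\ul_i,\hat u_{-i})\quad\forall r\ne i.
\end{equation}
For $\mathbf t=(t^j)_j$ with $\ul_i^j\le t^j\le A_i^j$, define
\[
L_i(\mathbf t)=\sum_jT^jD_i^j(t^j,\ul_{-i}^j),\qquad
G_i(\mathbf t)=\sum_jf_i^j(t^j)\,\E\bigl[D_i^j(t^j,\hat u_{-i}^j)\bigr]-\gamma_iL_i(\mathbf t).
\]
By the second inequality in Eq.~\eqref{eq:peak}, $Q(t)=D_i(t,\hat u_{-i})\le D_i(t,\ul_{-i})$ for all $t\ge\ul_i$. Let company $i$ leave the regions with $t^j=A_i^j$. Elsewhere, let it post an attraction $t'$ slightly above $t^j$ and dispatch slightly more than $T^jD_i^j(t',\ul_{-i}^j)$ vehicles. Eqs.~\eqref{eq:secure} and \eqref{eq:fatou} yield
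\begin{equation}
\label{eq:G}
L_i(\mathbf t)<\bar N_i\quad\Longrightarrow\quad G_i(\mathbf t)\le\E[p_i^0(a)].
\end{equation}

Suppose that $\hat u=\ul$ a.s. Then $L_i(\hat u_i)\le\sum_jN_i^j\le\bar N_i$, and we show that the first inequality is a.s.\ an equality. This is immediate if $L_i(\hat u_i)=\bar N_i$. Otherwise, $\gamma_i=0$ is impossible, because Assumption 3 would give a $\mathbf t$ violating Eq.~\eqref{eq:G}. For $\gamma_i>0$, Eq.~\eqref{eq:G} at $\mathbf t=\hat u_i$ gives $\E[\sum_jN_i^j]\le L_i(\hat u_i)$, as required. Hence $a$ is a.s.\ balanced and $\E[\Emp]\to0$, contrary to Step 1.

\emph{Step 4: proof of (c).} Let the $\sigma_k$ be pure, and pass to a subsequence on which the waiting times converge. As in~\cite{castillo,zhou}, a company can replace waiting by a higher fare. In each region with limiting ridership $q_i>0$, Lemma~\ref{lem:limit} gives $q_i\le Q(z_i-)$. Apply Lemma~\ref{lem:secure} with $t\uparrow z_i$ and $q=\min\{q_i,Q(t)\}$. Fewer than $Tq_i\le N_i$ vehicles then secure a revenue arbitrarily close to
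\[
f_i(z_i)q_i=f_i(u_i)q_i+(\kappa/b)w_iq_i.
\]
The remaining regions can be left at no loss. Since no company can secure a positive gain, all limiting products $w_iq_i$ vanish. Thus $\Pick\to0$ while $\hat u$ is deterministic, contrary to Step 3.
\end{proof}

In physical units, each of these equilibria has at least $\delta\lambda$ empty vehicles in expectation. Subject to Assumption 3, changing the caps $\bar N_i$ or adding a fixed fee per vehicle can alter $\delta$ but cannot alter this order. Part (b) also applies to learning. In repeated play on sufficiently fine finite menus, the empirical distribution satisfies Eq.~\eqref{eq:ce} once each company's average swap regret~\cite{blum} is at most $\delta$.

\section{Service Outcomes and Benchmarks}
\label{sec:service}

\subsection{Persistence of the Wild Goose Chase}

Theorem~\ref{thm:main} allows the empty vehicles to be an idle reserve that protects passengers from long waits. We rule out full protection for Logit demand under the condition
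\begin{equation}
\label{eq:cond}
A_i^j\le B_i^j\,e^{B_i^j+2},\qquad
B_i^j=\frac12\max\Bigl\{1,\frac{T^j\Lambda^j}{\sum_{r\ne i}\bar N_r}\Bigr\}\qquad\forall i,j.
\end{equation}
This condition holds for all caps if every $A_i^j\le6$, which means that a lone company offering free and instant rides would attract at most six of every seven travelers. It also holds for arbitrary attractions when the caps are small enough.

\begin{theorem}
\label{thm:wgc}
Let $n,m\ge2$, and assume Logit demand, Assumption 3, and Eq.~\eqref{eq:cond}. There is $\delta>0$ such that, for all $\lambda\ge1/\delta$, every $\delta$-Nash equilibrium satisfies $\E[\Pick]\ge\delta$. Its mean waiting time per trip, $\E[\Pick]/\E[\sum_{i,j}q_i^j]$, is therefore at least $\delta/\sum_j\Lambda^j$. Moreover, with probability at least $\delta$, some company is in a wild goose chase in some region, with $w_i^jq_i^j\ge\delta$.
\end{theorem}

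\begin{proof}
If the first claim fails, we are in the setting of Step 3 above. Fix a company, a region, and a realization of the rivals' actions satisfying Eq.~\eqref{eq:peak}. For $\ul_i<t<A_i$, put
\[
\underline U=\sum_{r\ne i}\ul_r,\quad U=\sum_{r\ne i}\hat u_r,\quad
x=\frac{t}{1+t+\underline U},\quad s=\frac{t}{1+t+U},\quad \ell=\ln\frac{A_i}{t}.
\]
Here $x$ is the largest share that the company may have to serve, and $s$ is its realized share. Its revenue is $\Lambda\ell s/b$. The derivatives of $x$, $s$, and $\ell$ with respect to $\ln t$ are $x(1-x)$, $s(1-s)$, and $-1$. Hence
\begin{equation}
\label{eq:second}
\frac{d(\ell s)}{dx}=\frac{s\,(\ell(1-s)-1)}{x(1-x)},\qquad
\frac{d^2(\ell s)}{dx^2}=\frac{s\,\bigl[2(x-s)(\ell(1-s)-1)-1\bigr]}{x^2(1-x)^2}.
\end{equation}

Write $B=B_i^j$. By Eq.~\eqref{eq:peak}, the rivals' joint share $U/(1+t+U)$ is at most $1/(2B)$, so
\[
0\le2(x-s)=2x\,\frac{U-\underline U}{1+t+U}\le\frac{t}{B(1+t)}.
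\]
The inequality $ve^{-v}\le e^{-1}$ and Eq.~\eqref{eq:cond} give $(\ell-1-B)t\le A_ie^{-B-2}\le B$, or equivalently $(\ell-1)t\le B(1+t)$. Since $\ell(1-s)-1<\ell-1$, the bracket in Eq.~\eqref{eq:second} is negative. In the coordinates $\mathbf x=(x^j)_j$, the function $G_i$ is therefore continuous and strictly concave on its box, while $L_i$ is linear.

By Step 3, some company $i$ has a non-constant $\hat u_i$. Let $\mathbf x$ be the corresponding random vector. Jensen's inequality, independence, and the first inequality in Eq.~\eqref{eq:peak} give
\[
G_i(\E[\mathbf x])>\E[G_i(\mathbf x)]\ge\E[p_i^0(a)],\qquad L_i(\E[\mathbf x])\le\bar N_i.
\]
At least one coordinate of $\E[\mathbf x]$ lies above its lower endpoint. Reducing it slightly makes the cap inequality strict and preserves the payoff inequality, contradicting Eq.~\eqref{eq:G}.

The first claim thus holds with some constant $\delta_0$. Since $\Pick\le\sum_i\bar N_i$, the event $\Pick\ge\delta_0/2$ has probability at least $\delta_0/(2\sum_i\bar N_i)$. On this event, some $w_i^jq_i^j\ge\delta_0/(2nm)$. As $q_i^j\le\Lambda^j$, that waiting time is bounded below, so $V_i^j=O(1/\lambda)$. Hence $V_i^j<c\,w_i^jq_i^j$ for large $\lambda$. A sufficiently small $\delta\le\delta_0$ satisfies all the claims.
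\end{proof}

\subsection{Common Ownership and Single-Region Markets}

We next separate the effect of competition from that of fragmentation. In the first benchmark, one owner makes all decisions, but each fleet still serves only its own passengers. Put $\epsilon_\lambda=\lambda^{-c/(1+c)}$, which equals $\lambda^{-1/3}$ for the square-root pickup law.

\begin{proposition}
\label{prop:owner}
Assume Logit demand and $\gamma_i>0$ for all $i$. For any $n,m\ge1$, every profile whose total profit is within $\epsilon_\lambda$ of the supremum has $\Emp=O(\epsilon_\lambda)$ and mean waiting time $O(\epsilon_\lambda)$.
\end{proposition}

For $c=1/2$, competition thus raises the number of empty vehicles from $O(\lambda^{2/3})$ to $\Theta(\lambda)$. The second benchmark shows that the hypothesis $m\ge2$ cannot be dropped. It parallels the market-clearing equilibrium for small capacities in~\cite{kreps}.

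\begin{proposition}
\label{prop:single}
Assume $m=1$, Logit demand, $\kappa T>1$, and sufficiently small caps. For every $\delta>0$ and all sufficiently large $\lambda$, the full game has a pure $\delta$-Nash equilibrium with $\Emp\le\delta$.
\end{proposition}

Both propositions are proved in the Appendix. Tight caps can stabilize a single region, because no company can add vehicles to it. With a second region, a company can expand in one by withdrawing from the other, and Lemma~\ref{lem:kink} applies.

\section{Conclusion}
\label{sec:concl}

We analyzed multi-regional RH markets in which companies choose fares and fleets simultaneously. Under Assumptions 1--3, sufficiently dense markets have no pure equilibrium, and every mixed equilibrium leaves a non-vanishing expected share of the fleet empty. Under Logit demand and Eq.~\eqref{eq:cond}, waiting times and wild goose chases persist as well. In these markets, a deterministic solution of the companies' first-order conditions cannot be an equilibrium.

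Three questions remain. First, the constant $\delta$ comes from a compactness argument, so the results do not give the size of the loss or the density at which it appears in a calibrated city. Second, we do not know whether Theorem~\ref{thm:wgc} holds without Eq.~\eqref{eq:cond}, or for correlated equilibria. Finally, our results concern simultaneous decisions and the steady state of shortest waiting times. They do not cover fixed fares, dispatching after fares are observed, or fares that react to realized congestion. Whether such rules restore the economies of density is a natural design problem.

\section{Appendix}

\subsection{Existence of the Least Steady State}
\label{app:least}

The set of sustainable vectors contains $(\infty,\dots,\infty)$. It is compact in $(0,\infty]^n$, since its constraints are continuous and $V_\lambda(w_i)\le\bar N_i$ bounds each $w_i$ away from zero. It is closed under componentwise minima, because shortening a rival's waiting time cannot increase a company's demand. A minimizer of $\sum_i\arctan w_i$ is therefore its least element.

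If the inequality of company $i$ were strict at this element, we could reduce $w_i$ slightly while preserving every inequality. Hence the least element solves Eq.~\eqref{eq:cons}. The sustainable set has a closed graph in the actions, so each coordinate of its least element is lower semicontinuous. In particular, payoffs are Borel measurable. The same compactness and minimum argument on $[0,\infty]^{n-1}$ gives the least solution of Eq.~\eqref{eq:res}.

\subsection{Proof of Proposition~\ref{prop:owner}}

Let $F(z)=\sum_{i,j}(f_i^j(z_i^j)-\gamma_iT^j)D_i^j(z^j)$. Let $z^*$ maximize $F$ subject to $0\le z_i^j\le A_i^j$ and $\sum_jT^jD_i^j(z^j)\le\bar N_i$. Small positive attractions show that $F(z^*)>0$. Every profile satisfies
\begin{equation}
\label{eq:joint}
\sum_ip_i=F(z)-\sum_{i,j}\Bigl[\Bigl(\frac{\kappa^j}{b^j}+\gamma_i\Bigr)w_i^jq_i^j+\gamma_iV_i^j\Bigr]
\le F(z^*)-\Emp\min_i\gamma_i.
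\end{equation}

In each region, consider
\begin{equation}
\label{eq:construct}
N_i=TD_i(z^*),\qquad u_i=(1-K\epsilon_\lambda)z_i^*.
\end{equation}
Give active companies the waiting time $\epsilon_\lambda$, and the others $\infty$. Then $V_\lambda(\epsilon_\lambda)=\beta^{1/c}\epsilon_\lambda$, and Eq.~\eqref{eq:logit} bounds each ridership by
\[
D_i(z^*)\Bigl(1-\frac{K\epsilon_\lambda}{1+\sum_rA_r}\Bigr).
\]
This vector is sustainable for a large constant $K$ and all large $\lambda$. The selected waiting times are no longer, so the selected attractions are $(1-O(\epsilon_\lambda))z_i^*$ and total profit is $F(z^*)-O(\epsilon_\lambda)$.

Eq.~\eqref{eq:joint} now gives $\Emp=O(\epsilon_\lambda)$ for every profile in the statement. It also gives $F(z)\to F(z^*)>0$, so total ridership stays bounded away from zero. The bound on the mean waiting time follows from $\Pick\le\Emp$.

\subsection{Proof of Proposition~\ref{prop:single}}

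Put $\bar q_i=\bar N_i/T$, $\bar q_{-i}=\sum_{r\ne i}\bar q_r$, $y_0=\Lambda-\sum_r\bar q_r$, and $z_i^*=\bar q_i/y_0$. For small caps, $0<z_i^*<A_i$ and $D_i(z^*)=\bar q_i$. The profiles in Eq.~\eqref{eq:construct} have $\Emp\to0$ and $p_i\to(f_i(z_i^*)-\gamma_iT)\bar q_i>0$. It suffices to show that no convergent sequence of deviations earns more in the limit.

Let the deviator have limiting attraction $z_i$ and ridership $q\le\bar q_i$. If $q=0$, its limiting payoff is nonpositive. Otherwise, put $y=q/z_i$. We claim that
\begin{equation}
\label{eq:ybound}
y\le y_0+2(\bar q_i-q).
\end{equation}
We may assume $y>y_0$. Let $\nu=1/(\kappa T-1)$. For $y_0\le y'<y$, define $w'$ by $e^{-\kappa w'}=(y_0/y')^{1+\nu}$. Then
\[
(1+w'/T)e^{-\kappa w'}\le e^{-(\kappa-1/T)w'}=y_0/y'.
\]
Consequently, the common waiting time $w'$ solves Eq.~\eqref{eq:res}, and $Q(t)\le ty'$, whenever
\[
\Lambda\le y'(1+t)+\bar q_{-i}(y_0/y')^\nu.
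\]
If this inequality were strict at $t=z_i$, then $Q(z_i-)\le z_iy'<q$, contrary to Lemma~\ref{lem:limit}. Letting $y'\uparrow y$ in the reverse inequality and using $(y_0/y)^\nu\ge1-\nu(y-y_0)/y_0$, we obtain
\[
\bar q_i-q\ge(y-y_0)\bigl(1-\nu\bar q_{-i}/y_0\bigr).
\]
This proves Eq.~\eqref{eq:ybound} for small caps.

The limiting payoff of the deviation is at most $(f_i(z_i)-\gamma_iT)q$, and hence at most
\[
H(q)=q\Bigl[\frac1b\ln\frac{A_i\,(y_0+2(\bar q_i-q))}{q}-\gamma_iT\Bigr].
\]
On $(0,\bar q_i]$, we have $H'(q)\ge b^{-1}[\ln(A_iy_0/\bar q_i)-1-2\bar q_i/y_0]-\gamma_iT$, which is positive for small caps. Thus $H(q)\le H(\bar q_i)$, and the latter is the limiting payoff of the proposed profile.

\end{document}
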